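# A Sign-Flipping Proof of the Gaussian Null Limit for the Martingale Kernel Two-Sample Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The martingale MMD (mMMD) test of Chatterjee and Ramdas is calibrated by a standard Gaussian null limit. Their proof combines a Berry–Esseen theorem for self-normalized martingales with a long moment expansion. We give a short proof that needs neither. Exchanging the two observations within each pair turns the statistic into a normalized quadratic form in random signs, whose distance from normality is controlled by a single trace. The only external result used is Esseen's smoothing inequality. The proof covers the whole family of weighted statistics, allows the kernel and the distribution to change with the sample size, and improves the Berry–Esseen exponent from $1/5$ to $1/3$.

## 1. Introduction

Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ be independent observations, from which we wish to decide between
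$$
\mathbf H_0:P=Q\qquad\text{and}\qquad \mathbf H_1:P\neq Q .
$$
The kernel test of Gretton et al. (2012) does this by estimating the squared Maximum Mean Discrepancy (MMD). Its null limit depends on $P$, so its threshold is usually found by resampling.

Chatterjee and Ramdas (2025) showed that resampling can be avoided by reweighting the rows of the estimator and studentizing. Their main theorem says that the resulting mMMD statistic is asymptotically $\mathrm N(0,1)$ under $\mathbf H_0$. It comes in three forms of increasing strength: Theorem 2 for a fixed kernel, Theorem 4 for varying kernels, and Theorem 13, a Berry–Esseen bound for a family of weights. This paper gives a simpler proof of all three.

### 1.1. Overview of the Proof

The statistic equals $\mathbf 1^\top M\mathbf 1/|M\mathbf 1|$ for a lower triangular matrix $M$ built from the data. The proof has three steps.

1. Under $\mathbf H_0$, exchanging $X_k$ and $Y_k$ preserves the law of the data and negates row $k$ and column $k$ of $M$. We may therefore replace $\mathbf 1$ by a vector $\varepsilon$ of random signs.
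2. Flipping one sign at a time shows that the characteristic function of $\varepsilon^\top M\varepsilon$ nearly solves the Gaussian equation $\varphi'(t)=-t\varphi(t)$. The error, and also the fluctuation of the denominator, is controlled by $\mathbb E\operatorname{tr}[(MM^\top)^2]$.
3. Because $M$ is triangular, this trace contains just three kinds of terms. They are the three terms of the theorem.

Only upper bounds on moments are needed, and no leading terms have to cancel.

### 1.2. Related Works

Chatterjee and Ramdas (2025) apply Theorem 2.1 of Fan and Shao (2018), which in turn rests on the martingale Berry–Esseen theorem of Heyde and Brown (1970) and Haeusler (1988). To evaluate that bound, they expand the second moment of the quadratic variation over index quadruples. They then cancel its leading part using exact normalizing constants and Euler summation. The exponent $1/5$ comes from the Fan–Shao bound, which is sharp for general martingales. The martingale approach to degenerate U-statistics, and the ratio called $\rho$ below, go back to Hall (1984).

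Later work that we know of keeps the martingale approach. Laumann et al. (2026) use the Fan–Shao bound for an independence test. Li et al. (2026) prove a strong Gaussian approximation for row-normalized U-statistics with an arbitrary fixed degenerate kernel having a finite fourth moment.

Our tools are classical. Reducing a studentized statistic to random signs appears in Efron (1969). The same symmetry underlies the Rademacher wild bootstrap for kernel tests (Fromont et al., 2012; Schrab et al., 2023). The differential equation for the characteristic function is the method of Stein (1972) and Tikhomirov (1980). We remove the denominator by the usual Chebyshev argument, as Fan and Shao also do.

Normal approximation of quadratic forms is well understood (de Jong, 1987; Götze and Tikhomirov, 1999). The closest results to our Lemma 5 are Proposition 3.1 of S. Chatterjee (2008), a Wasserstein bound involving the trace of the fourth power, and a Kolmogorov bound of Shao and Zhang (2019), which is sharper than ours for the unstudentized form. We invoke neither. Our contribution is to treat the numerator and denominator of mMMD together through one matrix, so that a short direct argument proves the entire theorem.

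## 2. The mMMD Statistic as a Quadratic Form

### 2.1. Preliminaries

Let $\mathsf K$ be a measurable positive definite kernel on $\mathbb R^d$ with reproducing kernel Hilbert space $\mathcal K$. Write $\mathcal M_{\mathsf K}^{1/2}$ for the set of distributions $P$ with $\int\mathsf K(x,x)^{1/2}\,\mathrm dP(x)<\infty$. Each such $P$ has a mean embedding $\nu_P$, determined by $\langle f,\nu_P\rangle_{\mathcal K}=\int f\,\mathrm dP$ for $f\in\mathcal K$. Set
$$
\bar{\mathsf K}(x,y)=\langle \mathsf K(x,\cdot)-\nu_P,\ \mathsf K(y,\cdot)-\nu_P\rangle_{\mathcal K},
\qquad m=\mathbb E[\bar{\mathsf K}(X_1,X_2)^2].
$$
By the definition of $\nu_P$, we have $\mathbb E[\bar{\mathsf K}(x,X_1)]=0$ for every $x$.

**Assumption 2.1.** $P\in\mathcal M_{\mathsf K}^{1/2}$, $\ \mathbb E[\bar{\mathsf K}(X_1,X_2)^4]<\infty$, and $m>0$.

Chatterjee and Ramdas assume that $\mathsf K$ is characteristic in place of $m>0$. This implies $m>0$ unless $P$ is a point mass (Lemma 7). Point masses must be excluded in any case, since the statistic is then $0/0$.

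Let $g(x,y)=\mathbb E[\bar{\mathsf K}(x,X_1)\bar{\mathsf K}(y,X_1)]$, which is defined for $x,y$ in a set of full measure. The results involve the ratios
$$
\kappa=\frac{\mathbb E[\bar{\mathsf K}(X_1,X_2)^4]}{m^2},\qquad
\lambda=\frac{\mathbb E[\bar{\mathsf K}(X_1,X_2)^2\,\bar{\mathsf K}(X_1,X_3)^2]}{m^2},\qquad
\rho=\frac{\mathbb E[g(X_1,X_2)^2]}{m^2}.
$$
Note that $m=\mathbb E[g(X_1,X_1)]$ and $\lambda m^2=\mathbb E[g(X_1,X_1)^2]$. Jensen's inequality and the bound $g(x,y)^2\le g(x,x)g(y,y)$ therefore give
$$
\rho\le 1\le\lambda\le\kappa. \tag{2.1}
$$

Throughout, $n\ge2$, and the constants implied by $\lesssim$ and $\asymp$ depend only on the weight exponent $\gamma$ introduced below. We write $|v|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and
$$
d_{\mathrm{Kol}}(W)=\sup_{x\in\mathbb R}|\mathbb P(W\le x)-\Phi(x)|.
$$

### 2.2. Deriving the Sign Representation

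Put $Z_i=(X_i,Y_i)$. For $z=(x,y)$ and $z'=(x',y')$, let
$$
\mathsf H(z,z')=\mathsf K(x,x')-\mathsf K(x,y')-\mathsf K(y,x')+\mathsf K(y,y').
$$
For $\gamma\in[0,1]$, the statistic of Chatterjee and Ramdas is
$$
\eta_{n,\gamma}=\frac{\sum_{i=2}^n i^{-\gamma}\sum_{j<i}\mathsf H(Z_i,Z_j)}
{\Big(\sum_{i=2}^n\big(i^{-\gamma}\sum_{j<i}\mathsf H(Z_i,Z_j)\big)^2\Big)^{1/2}},
$$
where we read $0/0$ as $0$. In their notation this is $n^{2-\gamma}T_{n,\gamma}/\sigma_{n,\gamma}$. The mMMD statistic is $\eta_n=\eta_{n,1}$.

Define an $n\times n$ matrix $M$ by
$$
M_{ij}=\frac{h_{ij}}{s\,i^{\gamma}}\,\mathbf 1\{j<i\},\qquad
h_{ij}=\frac{\mathsf H(Z_i,Z_j)}{2\sqrt m},\qquad
s^2=\sum_{i=2}^n\frac{i-1}{i^{2\gamma}}. \tag{2.2}
$$
Then $\eta_{n,\gamma}=\mathbf 1^\top M\mathbf 1/|M\mathbf 1|$.

Let $\varepsilon$ be uniform on $\{-1,1\}^n$ and independent of the data, and exchange $X_k$ with $Y_k$ whenever $\varepsilon_k=-1$. Under $\mathbf H_0$ this preserves the law of the data. It replaces $M_{ij}$ by $\varepsilon_i\varepsilon_jM_{ij}$. Hence
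$$
\eta_{n,\gamma}\ \overset{d}{=}\ \frac{\varepsilon^\top M\varepsilon}{|M\varepsilon|}. \tag{2.3}
$$

## 3. Asymptotic Null Distribution

We start with the case in which only the sample size varies.

**Theorem 1.** *Let $\mathsf K$ and $P$ be fixed and satisfy Assumption 2.1. Under $\mathbf H_0$, $d_{\mathrm{Kol}}(\eta_n)=O((\log n)^{-1/3})$.*

The limit persists when the kernel, the distribution and the dimension all depend on $n$.

**Theorem 2.** *Let $\mathsf K_n$ and $P_n$ satisfy Assumption 2.1 on $\mathbb R^{d_n}$, and suppose that $\kappa_n/(\log n)^2\to0$. Under $\mathbf H_0$, $d_{\mathrm{Kol}}(\eta_n)\to0$.*

Chatterjee and Ramdas also require $\lambda_n/(\log n)^2\to0$, which is automatic by (2.1). Both theorems follow from a finite-sample bound. For $r=1,2,3$, set
$$
t_r=s^{-4}\sum_{i=1}^n i^{\,r-4\gamma}.
$$

**Theorem 3.** *Let $\gamma\in[0,1]$. Under Assumption 2.1 and $\mathbf H_0$,*
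$$
d_{\mathrm{Kol}}(\eta_{n,\gamma})\lesssim(\kappa t_1+\lambda t_2+\rho t_3)^{1/3}.
$$

The proof is in Appendix A. To read off the rates, note that $s^2\asymp n^{2-2\gamma}$ for $\gamma<1$ and $s^2\asymp\log n$ for $\gamma=1$. Comparing sums with integrals gives
$$
t_1\asymp\begin{cases}n^{-2}&\gamma<\frac12\\ n^{-2}\log n&\gamma=\frac12\\ n^{-4(1-\gamma)}&\frac12<\gamma<1\\ (\log n)^{-2}&\gamma=1,\end{cases}
\qquad
t_2\asymp\begin{cases}n^{-1}&\gamma<\frac34\\ n^{-1}\log n&\gamma=\frac34\\ n^{-4(1-\gamma)}&\frac34<\gamma<1\\ (\log n)^{-2}&\gamma=1,\end{cases}
\qquad
t_3\asymp\begin{cases}1&\gamma<1\\ (\log n)^{-1}&\gamma=1.\end{cases}
$$
For $\gamma=1$, Theorem 3 and (2.1) thus yield
$$
d_{\mathrm{Kol}}(\eta_n)\lesssim\Big(\frac{\kappa}{(\log n)^2}+\frac1{\log n}\Big)^{1/3},
$$
which proves Theorems 1 and 2.

**Remark.** The orders of $t_1$ and $t_2$ displayed above are exactly the coefficients $t_{n,\gamma,1}$ and $t_{n,\gamma,2}$ of Chatterjee and Ramdas. Their Theorem 13 therefore reads
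$$
d_{\mathrm{Kol}}(\eta_{n,\gamma})\lesssim\big(\kappa t_1+(\lambda+1)t_2+R_{n,\gamma,2}\big)^{1/5},
$$
where $R_{n,\gamma,2}=\rho$ for $\gamma<1$ and $R_{n,1,2}=1/\log n$. Theorem 3 implies this bound for every $\gamma$, because $\rho t_3\lesssim R_{n,\gamma,2}$, $d_{\mathrm{Kol}}\le1$, and $\min\{1,y^{1/3}\}\le y^{1/5}$.

## 4. Extension to Data-Dependent Kernels

Remark 6 of Chatterjee and Ramdas (2025) leaves open whether the limit survives when the bandwidth is chosen by the median heuristic. The representation (2.3) is suited to this question, since it holds for any kernel whose choice is unaffected by exchanges within pairs.

**Theorem 4.** *Let $\hat{\mathsf K}$ be a kernel with $|\hat{\mathsf K}|\le1$, chosen measurably from the data and unchanged when any $X_k$ is exchanged with $Y_k$. Compute $\hat{\mathsf H}$ and $\hat\eta_n$ from $\hat{\mathsf K}$, and let $W_n=\sum_{j<i}\hat{\mathsf H}(Z_i,Z_j)^2/i^2$. Under $\mathbf H_0$,*
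$$
d_{\mathrm{Kol}}(\hat\eta_n)\le\mathbb E\min\{1,\,52\,W_n^{-1/3}\}.
$$
*In particular, $d_{\mathrm{Kol}}(\hat\eta_n)\to0$ if $P$ is fixed and atomless and $\hat{\mathsf K}$ is the Gaussian or Laplace kernel whose bandwidth is the median pairwise distance of the pooled sample.*

The proof is in Appendix B. It plays no part in the proof of Theorems 1–3.

## 5. Conclusion and Future Work

The null theory of mMMD follows from a sign symmetry, a first-order differential equation and one trace estimate. The argument does use the symmetry, so it does not replace martingale methods for general degenerate kernels. We do not claim that the exponent $1/3$ is optimal. In view of Shao and Zhang (2019), it is natural to ask whether $1/2$ holds for the studentized statistic.

# Supplementary Materials

## Appendix A. Proof of Theorem 3

For a real square matrix $B$, write
$$
\|B\|_2^2=\sum_{i,j}B_{ij}^2,\qquad \|B\|_4^4=\|BB^\top\|_2^2=\|B^\top B\|_2^2 .
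$$
If $M$ is strictly lower triangular and $A=M+M^\top$, then
$$
\|A\|_2^2=2\|M\|_2^2,\qquad
\sum_k\Big(\sum_jA_{kj}^2\Big)^2\le\|A\|_4^4\le16\|M\|_4^4. \tag{A.1}
$$
The first inequality keeps only the diagonal of $A^2$. For the second, Cauchy–Schwarz gives $\|M^2\|_2^2=\operatorname{tr}(M^\top M\,MM^\top)\le\|M\|_4^4$. Each of the four terms of $(M+M^\top)^2$ thus has $\|\cdot\|_2$-norm at most $\|M\|_4^2$.

**Lemma 5.** *Let $M$ be any random strictly lower triangular matrix independent of $\varepsilon$, and let $\Delta=\mathbb E\|M\|_4^4+\mathbb E(\|M\|_2^2-1)^2$. Then*
$$
d_{\mathrm{Kol}}\Big(\frac{\varepsilon^\top M\varepsilon}{|M\varepsilon|}\Big)\le13\,\Delta^{1/3}.
$$

**Lemma 6.** *Under the hypotheses of Theorem 3, the matrix (2.2) satisfies $\Delta\lesssim\kappa t_1+\lambda t_2+\rho t_3$.*

Theorem 3 follows at once from (2.3) and these two lemmas, which we now prove.

### A.1. Proof of Lemma 5

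Put $\delta=\Delta^{1/3}>0$. We may assume $\delta\le1/2$, since otherwise there is nothing to prove. With $A=M+M^\top$, let
$$
S=\varepsilon^\top M\varepsilon,\qquad V=|M\varepsilon|,\qquad R_k=\varepsilon_k(A\varepsilon)_k .
$$
Here $R_k$ is the sum of the terms of $S$ that contain $\varepsilon_k$. We have $\sum_kR_k=2S$ and $\sum_kR_k^2=|A\varepsilon|^2$.

**Moments.** For a deterministic matrix $B$,
$$
|B\varepsilon|^2=\|B\|_2^2+2\sum_{j<k}(B^\top B)_{jk}\,\varepsilon_j\varepsilon_k .
$$
The products $\varepsilon_j\varepsilon_k$ are centered and orthonormal, so $|B\varepsilon|^2$ has mean $\|B\|_2^2$ and variance at most $2\|B\|_4^4$. Also, $\mathbb E(\sum_jb_j\varepsilon_j)^4\le3(\sum_jb_j^2)^2$ for real $b_j$. Applying these facts conditionally on $M$, and using (A.1), we get
$$
\mathbb E(V^2-1)^2\le2\Delta,\qquad
\mathbb E\Big(\frac12\sum_kR_k^2-1\Big)^2\le8\Delta,\qquad
\sum_k\mathbb ER_k^4\le48\Delta. \tag{A.2}
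$$

**The numerator.** Let $\varphi(t)=\mathbb Ee^{\iota tS}$, where $\iota^2=-1$, and take $t\ge0$. Since $S=\frac12\sum_kR_k$,
$$
\varphi'(t)+t\varphi(t)
=t\,\mathbb E\Big[\Big(1-\frac12\sum_kR_k^2\Big)e^{\iota tS}\Big]
+\frac12\sum_k\mathbb E\big[(\iota R_k+tR_k^2)e^{\iota tS}\big].
$$
Flipping $\varepsilon_k$ negates $R_k$ and fixes $S-R_k$. Averaging over this flip gives
$$
\mathbb E\big[(\iota R_k+tR_k^2)e^{\iota tS}\big]
=\mathbb E\Big[R_k\big(tR_k\cos(tR_k)-\sin(tR_k)\big)e^{\iota t(S-R_k)}\Big].
$$
This has modulus at most $t^3\,\mathbb ER_k^4/3$, because $|y\cos y-\sin y|=|\int_0^yu\sin u\,\mathrm du|\le|y|^3/3$. By (A.2),
$$
|\varphi'(t)+t\varphi(t)|\le t\,(3\sqrt\Delta+8\Delta t^2).
$$
Now integrate the derivative of $e^{u^2/2}\varphi(u)$ over $[0,t]$. As $1-e^{-t^2/2}\le\min\{1,\sqrt t\}$, we obtain
$$
|\varphi(t)-e^{-t^2/2}|\le(3\sqrt\Delta+8\Delta t^2)(1-e^{-t^2/2})\le3\sqrt{\Delta t}+8\Delta t^2 .
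$$

Esseen's smoothing inequality (Feller, 1971, Section XVI.3, Lemma 2) states that, for a centered random variable $S$ with characteristic function $\varphi$ and any $L>0$,
$$
d_{\mathrm{Kol}}(S)\le\frac2\pi\int_0^L\frac{|\varphi(t)-e^{-t^2/2}|}{t}\,\mathrm dt+\frac{24}{\pi\sqrt{2\pi}\,L}.
$$
For $L=1/\delta$, the integral is at most $6\sqrt{\Delta L}+4\Delta L^2=10\delta$. Hence $d_{\mathrm{Kol}}(S)\le(6.4+3.1)\delta\le10\delta$.

**The denominator.** Since $|V-1|\le|V^2-1|$, Chebyshev's inequality and (A.2) give $\mathbb P(|V-1|>\delta)\le2\delta$. Therefore, for every $x$,
$$
\mathbb P(S\le x-\delta|x|)-2\delta\ \le\ \mathbb P(S/V\le x)\ \le\ \mathbb P(S\le x+\delta|x|)+2\delta .
$$
As $\delta\le1/2$, we also have $|\Phi(x\pm\delta|x|)-\Phi(x)|\le\delta|x|\,\Phi'(x/2)\le\delta$. Altogether, $d_{\mathrm{Kol}}(S/V)\le10\delta+2\delta+\delta$. ∎

### A.2. Proof of Lemma 6

**Moments of the entries.** We first show that
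$$
\mathbb Eh_{12}^2=1,\qquad
\mathbb Eh_{12}^4\le16\kappa,\qquad
\mathbb E[h_{12}^2h_{13}^2]\le4\lambda,\qquad
\mathbb E[h_{13}h_{23}h_{14}h_{24}]\le4\rho. \tag{A.3}
$$
The function $\mathsf H$ is unchanged if $\mathsf K$ is replaced by $\bar{\mathsf K}$, so the second claim follows from Minkowski's inequality.

For $z=(x,y)$, we have $\mathsf H(z,Z_1)=f_z(X_1)-f_z(Y_1)$, where $f_z=\bar{\mathsf K}(x,\cdot)-\bar{\mathsf K}(y,\cdot)$ has mean zero under $P$. Consequently
$$
G(z,z'):=\frac{\mathbb E[\mathsf H(z,Z_1)\mathsf H(z',Z_1)]}{4m}
=\frac{g(x,x')-g(x,y')-g(y,x')+g(y,y')}{2m}.
$$
The other three expectations in (A.3) are, in order, $\mathbb E[G(Z_1,Z_1)]$, $\mathbb E[G(Z_1,Z_1)^2]$ and $\mathbb E[G(Z_1,Z_2)^2]$. The first equals $1$, since $\mathbb E[g(X_1,X_1)]=m$ and $\mathbb E[g(X_1,Y_1)]=0$. By Minkowski's inequality and (2.1), the second is at most $(\sqrt\lambda+\sqrt\rho)^2\le4\lambda$, and the third is at most $4\rho$.

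**Reduction to the trace.** By (A.3) and the choice of $s$, we have $\mathbb E\|M\|_2^2=1$. Two terms of $\|M\|_2^2=\sum_{j<i}M_{ij}^2$ are independent unless they share an index $k$. If they do share one, their covariance is at most the mean of their product. With (A.1), this gives
$$
\operatorname{Var}\big(\|M\|_2^2\big)\le\mathbb E\sum_k\Big(\sum_jA_{kj}^2\Big)^2\le16\,\mathbb E\|M\|_4^4 .
$$
Thus $\Delta\le17\,\mathbb E\|M\|_4^4$.

**The trace.** By definition,
$$
s^4\,\mathbb E\|M\|_4^4=\sum_{i,l}(il)^{-2\gamma}\sum_{j,k<\min\{i,l\}}\mathbb E[h_{ij}h_{lj}h_{ik}h_{lk}].
$$
The only possible coincidences among the indices are $i=l$ and $j=k$. By (A.3), the expectation is at most $16\kappa$ if both occur, $4\lambda$ if exactly one occurs, and $4\rho$ if neither does. Hence
$$
s^4\Delta\lesssim
\kappa\sum_ii^{1-4\gamma}+\lambda\sum_ii^{2-4\gamma}
+\lambda\sum_ll^{-2\gamma}\sum_{i<l}i^{1-2\gamma}
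+\rho\sum_ll^{-2\gamma}\sum_{i<l}i^{2-2\gamma}.
$$
The first two terms equal $s^4\kappa t_1$ and $s^4\lambda t_2$. The fourth is at most $s^4\rho t_3$, because $\sum_{i<l}i^{2-2\gamma}\le l^{3-2\gamma}$.

The third term is $\lesssim s^4\lambda t_2$. For $\gamma<1$ this holds because $\sum_{i<l}i^{1-2\gamma}\lesssim l^{2-2\gamma}$. For $\gamma=1$ it holds because $\sum_{l\ge1}l^{-2}(1+\log l)<\infty$ and $s^4t_2\ge1$. ∎

## Appendix B. Proof of Theorem 4

Let $\hat M_{ij}=i^{-1}\hat{\mathsf H}(Z_i,Z_j)\mathbf 1\{j<i\}$, so that $\|\hat M\|_2^2=W_n$. Exchanges within pairs do not affect $\hat{\mathsf K}$, so (2.3) holds for $\hat\eta_n$ and $\hat M$.

Hardy's inequality (Hardy et al., 1952, Theorem 326) states that $\sum_i(i^{-1}\sum_{j\le i}|v_j|)^2\le4|v|^2$ for every vector $v$. Since $|\hat{\mathsf H}|\le4$, the singular values of $\hat M$ are at most $8$, and so $\|\hat M\|_4^4\le64W_n$. Condition on the data and, when $W_n>0$, apply Lemma 5 to $\hat M/\sqrt{W_n}$. This matrix has $\Delta\le64/W_n$, which proves the stated bound.

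For the median heuristic it remains to show that $W_n\to\infty$ in probability. As $P$ is atomless, there are $0<a<b<\infty$ with $\mathbb P(a\le|X_1-X_2|\le b)>1/2$. By the law of large numbers for U-statistics, the median distance lies in $[a,b]$ with probability tending to one.

Let $\mathsf H_\theta$ correspond to bandwidth $\theta$, and put $w(z,z')=\min_{a\le\theta\le b}\mathsf H_\theta(z,z')^2$. This function is bounded and continuous, and $w(z,z)>0$ whenever $z=(x,y)$ with $x\ne y$. The support of $P\times P$ contains such a point, so $\mu:=\mathbb E[w(Z_1,Z_2)]>0$.

With probability tending to one, $W_n\ge\sum_{j<i}w(Z_i,Z_j)/i^2$. The mean of this sum is asymptotic to $\mu\log n$. Its variance is bounded, because terms with disjoint indices are independent, the weights of the terms containing index $k$ add up to at most $2/k$, and $\sum_k(2/k)^2<\infty$. Chebyshev's inequality completes the proof. ∎

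## Appendix C. Technical Results

The following lemma is used only to confirm that Assumption 2.1 covers the setting of Chatterjee and Ramdas.

**Lemma 7.** *Suppose $\mathsf K$ is characteristic, meaning that $P\mapsto\nu_P$ is injective on $\mathcal M_{\mathsf K}^{1/2}$. If $P\in\mathcal M_{\mathsf K}^{1/2}$ is not a point mass, then $m>0$.*

*Proof.* Choose a Borel set $E$ with $0<P(E)<1$, and let $P'=P(\,\cdot\mid E)$. Then $P'\in\mathcal M_{\mathsf K}^{1/2}$ and $P'\neq P$, so
$$
0<\|\nu_{P'}-\nu_P\|_{\mathcal K}^2=\iint\bar{\mathsf K}(x,y)\,\mathrm dP'(x)\,\mathrm dP'(y).
$$
Since $P'\ll P$, the variable $\bar{\mathsf K}(X_1,X_2)$ cannot vanish almost surely. ∎
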